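# A short proof of the Gobet–She expansion for perturbed Ornstein–Uhlenbeck stationary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diffusion obtained by adding a bounded drift $\beta$ to a reversible, non-degenerate, ergodic Ornstein–Uhlenbeck process. Gobet and She expanded its stationary distribution to first and second order in $\beta$, with explicit correction terms and error bounds for bounded test functions having three bounded derivatives. We derive both theorems from one pathwise identity, Taylor's formula and Gaussian integration by parts. The proof needs two bounded continuous derivatives of $\beta$ instead of three. It also removes their smallness condition on $\nabla\beta$ and gives explicit constants in the error bounds.

**Keywords:** stationary distribution, Ornstein–Uhlenbeck process, drift perturbation, coupling, Gaussian integration by parts.

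## 1 Introduction

**The problem.** Let $W$ be a $q$-dimensional Brownian motion, $A$ a $d\times d$ matrix whose eigenvalues have positive real parts, and $\Sigma$ a $d\times q$ matrix such that $\Sigma\Sigma^\top$ is invertible and $A\Sigma\Sigma^\top$ is symmetric. For a bounded $C^2$ map $\beta:\mathbb R^d\to\mathbb R^d$ with bounded derivatives, we compare

$$dY_t=[-AY_t+\beta(Y_t)]\,dt+\Sigma\,dW_t \tag{1.1}$$

with the Ornstein–Uhlenbeck (OU) equation

$$dX_t=-AX_t\,dt+\Sigma\,dW_t. \tag{1.2}$$

Gobet and She [GS16, Theorems 1 and 2] showed that, against smooth test functions, the stationary distributions satisfy

$$\mu^Y\approx(1+c_1)\,\mu^X,\qquad \mu^Y\approx(1+c_1+c_{21}+c_{22})\,\mu^X.$$

The errors are respectively quadratic and cubic in $\beta$ and its derivatives. The corrections are explicit expectations involving $X$ at exponential times, and they obey pointwise bounds that allow rejection sampling. We give a simpler proof of all of this: the expansions, the formulas, the pointwise bounds and the error estimates.

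**Background results.** The only earlier proof of these theorems that we know is that of [GS16]. It replaces $\beta$ by $\varepsilon\beta$ and differentiates the stochastic flow three times in $\varepsilon$. The three derivative processes are bounded uniformly in time by a Gronwall argument, which requires $\nabla\beta$ to be small. The resulting finite-horizon expansion is then passed to the limit with an ergodic theorem.

Related results are known in other settings. Assaraf, Jourdain, Lelièvre and Roux [AJLR15] treat the first-order response of gradient diffusions through the tangent process and time reversal. Series in $L^2$ for the invariant density under small perturbations are given in [Ram09] for diffusions on a product of circles, and in [IOS17] for Langevin dynamics. A cluster expansion for a class of gradient perturbations of OU processes appears in [JS96]. At order zero, Wasserstein bounds are proved in [BKS21, Theorem 2.8].

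**Approximation strategy.** We start from the stationary process $Y$ and subtract the accumulated effect of $\beta$:

$$Y_t-\int_{-\infty}^t e^{-A(t-s)}\beta(Y_s)\,ds.$$

What remains is exactly a stationary OU process, and the subtracted term has a deterministic bound of order $|\beta|_\infty$. Each substitution of this identity into itself gains one order in $\beta$. No interpolation, differentiation in a parameter, Gronwall estimate or ergodic theorem for $Y$ is needed.

Splitting a semilinear equation into an OU part and a remainder is classical, as is the use of two-sided time. See [DZ96], and [Kun11, Section 5], where the splitting gives tightness. The use of time reversal, integration by parts and exponential times to express the corrections is due to [GS16]. Our contribution is the observation that the splitting replaces their whole error analysis. We also obtain the ten terms of their $c_{22}$ from one identity for vector fields.

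**Outline of the paper.** Section 2 contains the integration by parts formulas and the pathwise identity. Section 3 states and proves the expansions. Section 4 puts the corrections in the form used for simulation and checks that the statements of [GS16] follow.

**Notations and basic definitions.** We use the norms of [GS16].

*Vectors and matrices.* $|x|$ is the Euclidean norm, $\|M\|$ the operator norm, and $\operatorname{vec}M$ the vector of stacked columns of $M$. For a $d\times d$ matrix,

$$|\operatorname{Tr}M|\le d\|M\|,\qquad \|M\|\le|\operatorname{vec}M|\le\sqrt d\,\|M\|. \tag{1.3}$$

*Functions.* $|\varphi|_\infty$ is the supremum of the norm of $\varphi$. The Jacobian is $\nabla\varphi$ (a row if $\varphi$ is scalar), and $\partial_z\varphi$ is the derivative in the direction $z$. We set $\beta^{(0)}=\beta$, $\beta^{(1)}=\nabla\beta$ and $\beta^{(k+1)}=\nabla\operatorname{vec}\beta^{(k)}$. For scalar $h$, we write $h^{(1)}=\nabla h$, $h^{(2)}$ for the Hessian, and $h^{(3)}=\nabla\operatorname{vec}h^{(2)}$. By (1.3),

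$$\|\partial_z\beta^{(1)}\|\le|\beta^{(2)}|_\infty|z|,\qquad \|\partial_zh^{(2)}\|\le|h^{(3)}|_\infty|z|,$$

so Taylor remainders obey their usual bounds. $C_b^k$ is the class of $C^k$ functions that are bounded together with their derivatives up to order $k$.

## 2 Preliminary results

In this section $A$ and $\Sigma$ satisfy the conditions of the introduction.

### 2.1 The Ornstein–Uhlenbeck process

The solution of (1.2) started at $x$ is

$$X_t^x=e^{-At}x+\int_0^te^{-A(t-r)}\Sigma\,dW_r.$$

Put $V=\int_0^\infty e^{-Ar}\Sigma\Sigma^\top e^{-A^\top r}dr$, which is positive definite, and $\mu^X=\mathcal N(0,V)$. The process $X^0$ is centered Gaussian, and the Itô isometry gives

$$\mathbb E[X_t^0(X_s^0)^\top]=e^{-A(t-s)}V-e^{-At}Ve^{-A^\top s},\qquad 0\le s\le t. \tag{2.1}$$

The symmetry of $A\Sigma\Sigma^\top$ gives $AV=VA^\top$, so every matrix $e^{-Ar}V$ is symmetric. Hence, if $\xi\sim\mu^X$ is independent of $W$, the stationary OU process $X^\xi$ is centered Gaussian with covariance

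$$e^{-A|t-s|}V\qquad\text{for all }s,t. \tag{2.2}$$

For vector fields $u,v$ on $\mathbb R^d$, define the Gaussian divergence

$$\delta u=x^\top V^{-1}u-\operatorname{div}u$$

and the symmetric bilinear expression

$$\begin{aligned}\delta_2(u,v)={}&\delta u\,\delta v-u^\top V^{-1}v+\operatorname{Tr}(\nabla u\,\nabla v)\\&-x^\top V^{-1}(\partial_vu+\partial_uv)+\partial_v\operatorname{div}u+\partial_u\operatorname{div}v.\end{aligned} \tag{2.3}$$

The following formulas are standard in Gaussian analysis.

**Lemma 1.** *If a function $f$ and a vector field $u$ are $C^1$, and they and their derivatives grow at most polynomially, then*

$$\int\nabla f\,u\;d\mu^X=\int f\,\delta u\;d\mu^X. \tag{2.4}$$

*If $f,u\in C_b^2$, then*

$$\int u^\top f^{(2)}u\;d\mu^X=\int f\,\delta_2(u,u)\;d\mu^X. \tag{2.5}$$

*Proof.* The density of $\mu^X$ has logarithmic gradient $-x^\top V^{-1}$, so integration by parts gives (2.4). Since $u^\top f^{(2)}u=\partial_u(\partial_uf)-\nabla f\,\partial_uu$, two applications of (2.4) give

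$$\int u^\top f^{(2)}u\;d\mu^X=\int\nabla f\,(u\,\delta u-\partial_uu)\,d\mu^X=\int f\,\delta(u\,\delta u-\partial_uu)\,d\mu^X.$$

By the product rule,

$$\begin{aligned}\delta(u\,\delta u)&=(\delta u)^2-u^\top V^{-1}u-x^\top V^{-1}\partial_uu+\partial_u\operatorname{div}u,\\ \delta(\partial_uu)&=x^\top V^{-1}\partial_uu-\partial_u\operatorname{div}u-\operatorname{Tr}(\nabla u\,\nabla u).\end{aligned}$$

The difference is $\delta_2(u,u)$. ∎

### 2.2 The perturbed process

For bounded Lipschitz $\beta$, it is classical that (1.1) has exactly one stationary distribution and that it has a density [Kha12, Chapter 4]. We use only its stationarity: below, $\mu^Y$ is any stationary distribution of (1.1).

For a bounded continuous path $f:[0,\infty)\to\mathbb R^d$, set

$$(Gf)(t)=\int_0^\infty e^{-As}f(t+s)\,ds.$$

**Proposition 1.** *Let $\beta$ be bounded and Lipschitz. There are continuous processes $(\tilde X_t,\tilde Y_t)_{t\ge0}$ such that $\tilde X$ has the law of $X^\xi$, $\tilde Y_0\sim\mu^Y$, and*

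$$\tilde Y=\tilde X+G\beta(\tilde Y). \tag{2.6}$$

*Proof.* The solution of (1.1) with initial law $\mu^Y$ is stationary. By Kolmogorov's extension theorem, it extends in law to a continuous stationary process $(Y_t)_{t\in\mathbb R}$. Then

$$Z_t=Y_t-\int_{-\infty}^te^{-A(t-s)}\beta(Y_s)\,ds$$

is stationary too. For $t\ge0$,

$$Z_t-e^{-At}Z_0=Y_t-e^{-At}Y_0-\int_0^te^{-A(t-s)}\beta(Y_s)\,ds.$$

By variation of constants in (1.1), the process on the right has the law of $X^0$.

Shift time by $T$ and let $T\to\infty$. The law of $Z$ does not change, while $e^{-A(T+t)}Z_0\to0$ almost surely. The finite-dimensional laws of $Z$ are therefore the limits of those of $X^0_{T+\cdot}$. By (2.1), $Z$ is centered Gaussian with covariance (2.2).

This covariance is unchanged by $(s,t)\mapsto(-s,-t)$. So $\tilde X_t=Z_{-t}$ and $\tilde Y_t=Y_{-t}$ have the required laws, and (2.6) is the definition of $Z$. ∎

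## 3 Main approximation results

Our assumptions are the following.

- **(H-i)** The eigenvalues of $A$ have positive real parts. We fix $\lambda>0$ and $c_A$ such that $\|e^{-At}\|\le c_Ae^{-\lambda t}$ for all $t\ge0$. Necessarily $c_A\ge1$.
- **(H-ii)** $A\Sigma\Sigma^\top=\Sigma\Sigma^\top A^\top$.
- **(H-iii)** $\Sigma\Sigma^\top$ is invertible.
- **(H-iv)** $\beta\in C_b^2$.
- **(H-v)** $h:\mathbb R^d\to\mathbb R$ is bounded and has bounded derivatives up to order three.

The estimates are expressed through

$$b_k=\frac{c_A}{\lambda}\,|\beta^{(k)}|_\infty,\qquad h_k=|h^{(k)}|_\infty,\qquad \nu=\|V^{-1}\|.$$

### 3.1 Strategy

Take $(\tilde X,\tilde Y)$ from Proposition 1. We approximate $\Delta=\tilde Y-\tilde X=G\beta(\tilde Y)$ by $\Delta_1$, and then by $\Delta_1+\Delta_2$, where

$$\Delta_1=G\beta(\tilde X),\qquad \Delta_2=G\big(\beta^{(1)}(\tilde X)\Delta_1\big).$$

Besides Taylor's formula, the error analysis uses only the following consequence of (H-i):

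$$|Gf|_\infty\le\frac{c_A}{\lambda}\,|f|_\infty. \tag{3.1}$$

Both $\Delta_1$ and $\Delta_2$ are functions of the OU path alone. Accordingly, define the random vector fields

$$u_s(x)=e^{-As}\beta(X_s^x),\qquad w_{s,t}(x)=e^{-As}\beta^{(1)}(X_s^x)\,e^{-At}\beta(X_{s+t}^x),$$

$$U_1=\int_0^\infty u_s\,ds,\qquad U_2=\int_0^\infty\!\!\int_0^\infty w_{s,t}\,ds\,dt.$$

Since $\tilde X$ has the law of $X^\xi$,

$$\big(\tilde X_0,\Delta_1(0),\Delta_2(0)\big)\overset{d}{=}\big(\xi,U_1(\xi),U_2(\xi)\big). \tag{3.2}$$

For each path of $W$, the map $x\mapsto X_s^x$ is affine with Jacobian $e^{-As}$. By (H-i) and (H-iv) we may therefore differentiate under the integrals. This gives $U_1\in C_b^2$ and $U_2\in C_b^1$ with deterministic bounds, which justifies the uses of Lemma 1 and Fubini's theorem below.

### 3.2 First and second order expansions

**Theorem 1 (First order).** *Assume (H-i)–(H-v), and let $c_1(x)=\mathbb E[\delta U_1(x)]$. Then*

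$$\int h\,d\mu^Y=\int h\,(1+c_1)\,d\mu^X+\mathrm{Error}_1,$$

*where*

$$|\mathrm{Error}_1|\le h_1b_0b_1+\tfrac12h_2b_0^2, \tag{3.3}$$

$$|c_1(x)|\le\nu b_0|x|+\tfrac d2\,b_1. \tag{3.4}$$

**Theorem 2 (Second order).** *Assume (H-i)–(H-v), and let*

$$c_{21}(x)=\mathbb E[\delta U_2(x)],\qquad c_{22}(x)=\tfrac12\,\mathbb E[\delta_2(U_1,U_1)(x)].$$

*Then*

$$\int h\,d\mu^Y=\int h\,(1+c_1+c_{21}+c_{22})\,d\mu^X+\mathrm{Error}_2,$$

*where*

$$|\mathrm{Error}_2|\le h_1\big(b_0b_1^2+\tfrac12b_0^2b_2\big)+h_2b_0^2b_1+\tfrac16h_3b_0^3, \tag{3.5}$$

$$|c_{21}(x)|\le\nu b_0b_1|x|+\tfrac d4\,b_1^2+\tfrac{\sqrt d}{2}\,b_0b_2, \tag{3.6}$$

$$|c_{22}(x)|\le\tfrac12\nu b_0^2\big(1+\nu|x|^2\big)+\tfrac{d+1}{2}\,\nu b_0b_1|x|+\tfrac{d(d+1)}{8}\,b_1^2+\tfrac{\sqrt d}{3}\,b_0b_2. \tag{3.7}$$

Taking $h=1$ shows that both approximating signed measures have mass one.

### 3.3 Proof of Theorem 1

**Step 1) Error estimate.** We have $\Delta-\Delta_1=G[\beta(\tilde Y)-\beta(\tilde X)]$. Hence (3.1) gives, in turn,

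$$|\Delta|_\infty\le b_0,\qquad|\Delta_1|_\infty\le b_0,\qquad|\Delta-\Delta_1|_\infty\le b_0b_1. \tag{3.8}$$

By Taylor's formula, at every time,

$$\big|h(\tilde Y)-h(\tilde X)-h^{(1)}(\tilde X)\Delta_1\big|\le h_1|\Delta-\Delta_1|+\tfrac12h_2|\Delta|^2\le h_1b_0b_1+\tfrac12h_2b_0^2.$$

**Step 2) The correction term.** Take expectations at time $0$, where $\tilde Y_0\sim\mu^Y$ and $\tilde X_0\sim\mu^X$. By (3.2), and by (2.4) applied for each path of $W$,

$$\mathbb E\big[h^{(1)}(\tilde X_0)\Delta_1(0)\big]=\mathbb E\int h^{(1)}U_1\,d\mu^X=\int h\,c_1\,d\mu^X.$$

This proves the expansion and (3.3).

**Step 3) Bound on $c_1$.** Fix $x$, and abbreviate $\beta_s=\beta(X_s^x)$ and $B_s=\beta^{(1)}(X_s^x)$. Then

$$\nabla u_s=e^{-As}B_se^{-As},\qquad|\operatorname{div}u_s|=|\operatorname{Tr}(e^{-2As}B_s)|\le d\lambda b_1e^{-2\lambda s}.$$

Together with $|U_1|\le b_0$, this yields

$$|\delta U_1(x)|\le\nu b_0|x|+\tfrac d2\,b_1, \tag{3.9}$$

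and (3.4) follows. ∎

### 3.4 Proof of Theorem 2

**Step 1) Error estimate.** We have

$$\Delta-\Delta_1-\Delta_2=G\big[\beta(\tilde Y)-\beta(\tilde X)-\beta^{(1)}(\tilde X)\Delta\big]+G\big[\beta^{(1)}(\tilde X)(\Delta-\Delta_1)\big].$$

By (3.1) and (3.8), this is bounded by $\frac12b_0^2b_2+b_0b_1^2$. With the derivatives of $h$ evaluated at $\tilde X$, Taylor's formula gives

$$\begin{aligned}&h(\tilde Y)-h(\tilde X)-h^{(1)}(\Delta_1+\Delta_2)-\tfrac12\Delta_1^\top h^{(2)}\Delta_1\\&\qquad=h^{(1)}(\Delta-\Delta_1-\Delta_2)+\tfrac12(\Delta-\Delta_1)^\top h^{(2)}(\Delta+\Delta_1)+R,\end{aligned}$$

where $|R|\le\frac16h_3b_0^3$. The three terms on the right are bounded by the three terms of (3.5).

**Step 2) The correction terms.** Take expectations at time $0$ again. By (3.2) and Lemma 1,

$$\mathbb E\big[h^{(1)}(\tilde X_0)\Delta_2(0)\big]=\mathbb E\int h^{(1)}U_2\,d\mu^X=\int h\,c_{21}\,d\mu^X,$$

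$$\tfrac12\,\mathbb E\big[\Delta_1(0)^\top h^{(2)}(\tilde X_0)\Delta_1(0)\big]=\tfrac12\,\mathbb E\int U_1^\top h^{(2)}U_1\,d\mu^X=\int h\,c_{22}\,d\mu^X.$$

This proves the expansion and (3.5).

**Step 3) Bounds on $c_{21}$ and $c_{22}$.** Define the row vector $\ell_s=\operatorname{vec}(e^{-2A^\top s})^\top\beta^{(2)}(X_s^x)$. By (1.3), $|\ell_s|\le\sqrt d\,\lambda b_2e^{-2\lambda s}$. For a constant vector $z$,

$$\ell_sz=\operatorname{Tr}\big(e^{-2As}(\partial_z\beta^{(1)})(X_s^x)\big)=\operatorname{div}_x\big(e^{-As}B_sz\big). \tag{3.10}$$

The second equality holds because $\nabla(\beta^{(1)}z)=\partial_z\beta^{(1)}$, by symmetry of second derivatives.

The chain rule and cyclicity of the trace give the middle column below. The last column follows by applying (H-i) to each exponential and using $\lambda^2\iint e^{-\lambda(ms+nt)}ds\,dt=1/(mn)$.

| Quantity | Value | Bound on the integral of its norm over $s,t\ge0$ |
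|---|---|---|
| $w_{s,t}$ | $e^{-As}B_se^{-At}\beta_{s+t}$ | $b_0b_1$ |
| $\operatorname{div}w_{s,t}$ | $\ell_se^{-At}\beta_{s+t}+\operatorname{Tr}(e^{-A(2s+t)}B_se^{-At}B_{s+t})$ | $\frac{\sqrt d}{2}b_0b_2+\frac d4b_1^2$ |
| $\operatorname{Tr}(\nabla u_s\nabla u_t)$ | $\operatorname{Tr}(e^{-A(s+t)}B_se^{-A(s+t)}B_t)$ | $\frac d4b_1^2$ |
| $\partial_{u_t}u_s$ | $e^{-As}B_se^{-A(s+t)}\beta_t$ | $\frac12b_0b_1$ |
| $\partial_{u_t}\operatorname{div}u_s$ | $\ell_se^{-A(s+t)}\beta_t$ | $\frac{\sqrt d}{3}b_0b_2$ |

The first two rows give (3.6). Inserting the last three rows, (3.9) and $|U_1|\le b_0$ into (2.3), we obtain

$$|\delta_2(U_1,U_1)|\le\big(\nu b_0|x|+\tfrac d2b_1\big)^2+\nu b_0^2+\tfrac d4b_1^2+\nu b_0b_1|x|+\tfrac{2\sqrt d}{3}b_0b_2.$$

Half of the right-hand side is the bound (3.7). ∎

## 4 Application: the simulation formulas of Gobet and She

The hypotheses of [GS16] are (H-i)–(H-v), with $\lambda$ written $\lambda_{0,A}$, together with boundedness of $\beta^{(3)}$ and the smallness condition $b_1<1$. We check that their Theorems 1 and 2 follow from ours.

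### 4.1 Representation with exponential times

By linearity of $\delta$ and symmetry of $\delta_2$,

$$c_1=\mathbb E\int_0^\infty\delta u_s\,ds,\qquad c_{21}=\mathbb E\iint_{s,t>0}\delta w_{s,t}\,ds\,dt,\qquad c_{22}=\mathbb E\iint_{0<s<t}\delta_2(u_s,u_t)\,ds\,dt.$$

Let $\tau_1,\tau_2$ be exponential variables of rate $\lambda$, independent of each other and of $W$. For integrable $F$ we have $\int_0^\infty F(s)\,ds=\lambda^{-1}\mathbb E[e^{\lambda\tau_i}F(\tau_i)]$. Put $\sigma=\tau_1+\tau_2$, $A_0=A-\lambda\,\mathrm{Id}$, and

$$\gamma_s=e^{\lambda s}\delta u_s=x^\top V^{-1}e^{-A_0s}\beta_s-\operatorname{Tr}(e^{-A_0s}B_se^{-As}).$$

Substituting the values from the table gives

$$c_1(x)=\lambda^{-1}\,\mathbb E[\gamma_{\tau_1}],$$

$$\begin{aligned}c_{21}(x)=\lambda^{-2}\,\mathbb E\Big[&x^\top V^{-1}e^{-A_0\tau_1}B_{\tau_1}e^{-A_0\tau_2}\beta_\sigma-e^{\lambda\tau_1}\ell_{\tau_1}e^{-A_0\tau_2}\beta_\sigma\\&-\operatorname{Tr}\big(e^{-A\tau_1}B_{\tau_1}e^{-A\tau_2}B_\sigma e^{-A_0\sigma}\big)\Big],\end{aligned}$$

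$$\begin{aligned}c_{22}(x)=\lambda^{-2}\,\mathbb E\Big[\mathbf 1_{\tau_1<\tau_2}\Big\{&\gamma_{\tau_1}\gamma_{\tau_2}-\beta_{\tau_2}^\top e^{-A_0^\top\tau_2}V^{-1}e^{-A_0\tau_1}\beta_{\tau_1}\\&+\operatorname{Tr}\big(e^{-A\tau_1}B_{\tau_1}e^{-A_0\sigma}B_{\tau_2}e^{-A\tau_2}\big)\\&+\big(\ell_{\tau_1}-x^\top V^{-1}e^{-A\tau_1}B_{\tau_1}\big)e^{-A_0\sigma}\beta_{\tau_2}\\&+\big(\ell_{\tau_2}-x^\top V^{-1}e^{-A\tau_2}B_{\tau_2}\big)e^{-A_0\sigma}\beta_{\tau_1}\Big\}\Big].\end{aligned}$$

These are the coefficients of [GS16]. There, the two terms containing $\ell_{\tau_1}$ are written with a Kronecker product, in the form

$$\ell_sz=\operatorname{Tr}\big((z^\top\otimes e^{-As})\,\beta^{(2)}(X_s^x)\,e^{-As}\big).$$

This follows from (3.10), since $e^{-As}B_sz=(z^\top\otimes e^{-As})\operatorname{vec}B_s$. If the ten terms of $c_{22}$ in [GS16, Theorem 2] are numbered in order, our five summands give terms $\{4,7,8,10\}$, $6$, $3$, $\{1,2\}$ and $\{5,9\}$.

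### 4.2 Comparison of the bounds

**Error estimates.** Suppose $b_1<1$, and put $\bar b_k=b_k/(1-b_1)\ge b_k$. Up to a dimensional constant, the bounds (3.11) and (3.14) of [GS16] are

$$h_1\bar b_0(\bar b_1+\bar b_0\bar b_2)+h_2\bar b_0^2$$

and

$$h_1\bar b_0\big[(\bar b_1+\bar b_0\bar b_2)^2+\bar b_0(\bar b_2+\bar b_0\bar b_3)\big]+h_2\bar b_0^2(\bar b_1+\bar b_0\bar b_2)+h_3\bar b_0^3.$$

They dominate our (3.3) and (3.5) term by term, so they hold with that constant equal to $1$.

**Pointwise bounds.** Apart from the terms in $b_0b_2$, the bounds of [GS16] are (3.4), (3.6) and (3.7) with $d$ replaced by $dc_A\ge d$.

For $c_{21}$, their coefficient of $b_0b_2$ is $dc_A/2\ge\sqrt d/2$. For $c_{22}$, it is $dc_A/4+c_{\rm vec}/(12c_A)$, where $c_{\rm vec}$ is the prefactor in an exponential decay bound for $|\operatorname{vec}e^{-2A^\top t}|$. Taking $t=0$ shows that $c_{\rm vec}\ge\sqrt d$. Since $c_A\ge1$,

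$$\frac{dc_A}{4}+\frac{c_{\rm vec}}{12c_A}\ge\sqrt d\,\Big(\frac{c_A}{4}+\frac1{12c_A}\Big)\ge\frac{\sqrt d}{3}.$$

Thus every assertion of [GS16, Theorems 1 and 2] follows.

## References

[AJLR15] R. Assaraf, B. Jourdain, T. Lelièvre and R. Roux. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. arXiv:1509.01348, 2015.

[BKS21] V. I. Bogachev, E. D. Kosov and A. V. Shaposhnikov. Regularity of solutions to Kolmogorov equations with perturbed drifts. arXiv:2104.04674, 2021.

[DZ96] G. Da Prato and J. Zabczyk. *Ergodicity for Infinite Dimensional Systems*. Cambridge University Press, 1996.

[GS16] E. Gobet and Q. She. Perturbation of Ornstein-Uhlenbeck stationary distributions: expansion and simulation. Preprint hal-01345926, 2016.

[IOS17] A. Iacobucci, S. Olla and G. Stoltz. Convergence rates for nonequilibrium Langevin dynamics. arXiv:1702.03685, 2017.

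[JS96] G. Jona-Lasinio and R. Sénéor. Study of stochastic differential equations by constructive methods. I. *Journal of Statistical Physics*, 83, 1996.

[Kha12] R. Khasminskii. *Stochastic Stability of Differential Equations*. Second edition, Springer, 2012.

[Kun11] M. C. Kunze. Perturbation of strong Feller semigroups and well-posedness of semilinear stochastic equations on Banach spaces. arXiv:1101.2369, 2011.

[Ram09] A. F. Ramírez. Exponential ergodicity and Rayleigh–Schrödinger series for infinite dimensional diffusions. arXiv:0910.4076, 2009.
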